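# An H-Theorem for Depth: Entropy Production in Batch-Normalized Linear Layers and Perceptron Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joudaki, Daneshmand and Bach proposed that depth maximizes the entropy of batch-normalized representations, and asked whether it does so by a gradient flow. We prove an H-theorem, with no contraction assumption, for infinitely wide random networks built from two kinds of layers: Gaussian linear layers of any fan-in $k\ge2$, and two-layer perceptron blocks with odd activations such as tanh. For a batch of size $n$, every layer lowers a finite entropy gap $D$ by at least $(c/n)\min\{D,1\}$, where $c$ is an absolute constant. The factor $1/n$ is optimal at each fixed fan-in. At fan-in two, a layer is a Boltzmann collision with detailed balance, and on densities bounded above and below it is exactly a gradient step for the entropy. The same structure gives an initialization of linear networks, with orthogonal weights and random gains, whose entropy increases to the exact maximum at every even width larger than $n$.

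## 1 Introduction

Batch normalization [13] changes what depth does to a random network. In a linear network, it keeps the samples of a batch from aligning and drives them towards orthogonality [7]. Joudaki, Daneshmand and Bach [15] interpret this as a principle of maximum entropy. Assuming that the chain of representations contracts in total variation, they give a lower bound on the entropy that improves with depth. They then ask whether the increase comes from a gradient flow on probability measures, as it does for the Fokker–Planck equation [14].

Three things are missing from this picture. A lower bound does not show that each layer increases the entropy. The rate is an assumed constant, and it remains an assumption in [16]. Finally, a wide dense layer produces Gaussian pre-activations by itself, so the contribution of depth is hard to separate from that of width.

We address these points by following the whole distribution of a neuron, viewed as a vector indexed by the batch. We allow each neuron to read as few as two neurons of the previous layer, in which case width supplies no central limit theorem.

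**Theorem 1 (Informal).** *Consider an infinitely wide random network with batch normalization, without mean subtraction, after each layer. Let each layer be either a Gaussian linear map of fan-in at least two, or a dense Gaussian block linear–$F$–linear, where $F\ne0$ is odd and nondecreasing and $F(x)/x$ is nonincreasing for $x>0$. Let $\mathrm{gap}_\ell=\mathrm{Entropy}_{\max}-\mathrm{Entropy}_\ell$ for a normalized neuron at depth $\ell$. If $\mathrm{gap}_0$ is finite, then for an absolute constant $c>0$,*

$$\mathrm{Entropy}_{\ell+1}\ \ge\ \mathrm{Entropy}_\ell+\frac{c}{\text{batch size}}\,\min\{\mathrm{gap}_\ell,1\}.$$

The proof starts from a property of Gaussian weights. Normalization discards the length of a neuron, and a Gaussian weight contains a hidden factor with exactly the law needed to restore it. A linear layer thereby becomes a collision in Kac's model of a gas [18], followed by a projection to the sphere. This gives monotonicity, and at fan-in two it gives the gradient structure asked for in [15] (Theorem 6). It also shows how to initialize a linear network so that the maximum entropy law is exactly stationary at finite width (Theorem 10).

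The rate requires more. For the Boltzmann equation, a linear lower bound on entropy production is Cercignani's conjecture, which is false in general [3]. Quantitative forms of the Shannon–Stam inequality, such as [2, 6, 9], assume a spectral gap or log-concavity, and we have neither. We use a dimension-free stable form of Maxwell's characterization of Gaussians (Lemma 8).

The closest results on networks concern Gram matrices. Yang et al. [21] prove global convergence of the covariance for dense linear networks of infinite width, and [7] treats finite width. Joudaki et al. [17] show that normalization improves a determinant-based measure of isometry, and that activations do so in a layer-normalized mean-field model. Meterez et al. [20] use this measure for orthogonal linear networks. The determinant determines the entropy only for Gaussian laws, whereas Theorem 1 applies to every law of finite entropy.

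Our nonlinear block has a linear map between the normalization and the activation, which the network of [15] does not have. Section 7 shows that Theorem 1 is false without it.

## 2 Evolution of representations

### 2.1 Notations

The batch size is $n\ge2$ and the width is $d$. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant. Let $\gamma=\mathcal N(0,I_n)$, and let $\sigma$ be the uniform law on $\mathbb S=\{u\in\mathbb R^n:|u|^2=n\}$. Batch normalization is $N(x)=\sqrt n\,x/|x|$, and it acts row by row on matrices. The Hellinger distance $d_H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ satisfies $d_H^2\le\min\{2,\mathrm{KL}\}$.

**Definition 1 (Entropy gaps).** For a law $\mu$ on $\mathbb S$, let $D(\mu)=\mathrm{KL}(\mu\|\sigma)$. This is the maximum entropy on $\mathbb S$ minus the entropy of $\mu$. For a random vector $x\in\mathbb R^n$ with differential entropy $\mathcal H(x)$ and $s^2=\mathbb E|x|^2/n\in(0,\infty)$, let

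$$\mathrm{Gap}(x)=\tfrac n2\log(2\pi e s^2)-\mathcal H(x)=\mathrm{KL}(x/s\,\|\,\gamma).$$

For $x\sim\mathcal N(0,C)$ this equals $G(C)=\frac n2\log\frac{\operatorname{tr}C}{n}-\frac12\log\det C$.

Division by $n$ gives the entropy per coordinate used in [15].

### 2.2 Classical inequalities

Relative entropy is convex, and it is superadditive when the reference is a product measure. It decreases under Markov kernels, as do $d_H$ and $\chi^2$. Data processing and the maximum entropy property of Gaussians give

$$D(\mathrm{law}\,N(x))\le \mathrm{Gap}(x),\qquad G(\mathbb E\,xx^\top)\le\mathrm{Gap}(x).\tag{1}$$

The Shannon–Stam inequality [8] states that $\mathcal H(\sum a_ix_i)\ge\sum a_i^2\mathcal H(x_i)$ for independent $x_i$ with finite entropies and second moments, when $\sum a_i^2=1$. If $\mathbb E|x_i|^2=n$ for all $i$, and at most one $x_i$ has nonzero mean, it reads

$$\mathrm{Gap}\Big(\sum a_ix_i\Big)\le\sum a_i^2\,\mathrm{Gap}(x_i).\tag{2}$$

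Suppose that a compact group preserves a law $P_0$, and that $\bar P$ is the average of $P$ over the group. Since $d\bar P/dP_0$ is invariant,

$$\mathrm{KL}(P\|P_0)=\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|P_0).\tag{3}$$

### 2.3 Neuron distributions follow a nonlinear recursion

A normalized representation is a matrix $U\in\mathbb R^{d\times n}$ whose rows, the neurons, lie in $\mathbb S$. At infinite width it is described by the law $\mu$ of a row.

**Definition 2.** An activation $F\not\equiv0$ is *admissible* if it is odd and nondecreasing, and $F(x)/x$ is nonincreasing on $(0,\infty)$.

Examples are the identity, tanh, erf, arctan, hard tanh and sign. We consider two kinds of layers.

- **Gaussian layer of fan-in $k\ge2$.** Each neuron draws $k$ parents independently and uniformly, and gives them independent standard Gaussian weights $g_j$. Thus
$$Q_k\mu=\mathrm{law}\ N(g_1u_1+\dots+g_ku_k),\qquad u_j\overset{\text{i.i.d.}}{\sim}\mu .$$
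- **Perceptron block.** Here $U\mapsto N(W_2F(W_1U))$, with $F$ admissible and i.i.d. $\mathcal N(0,1/d)$ weights. Thus $Q_F\mu=\mathrm{law}\ N(\xi)$, where
$$\xi\sim\mathcal N(0,K),\quad K=\mathbb E\,F(y)F(y)^\top,\quad y\sim\mathcal N(0,M),\quad M=\int uu^\top d\mu.\tag{4}$$

The dense linear layer is $Q_{\mathrm{id}}$. These maps are weakly continuous, and the output rows of each linear map are conditionally i.i.d. By the law of large numbers, they therefore describe the empirical law of the rows at any fixed depth as $d\to\infty$.

Linear layers preserve the space of centered batches. For $n\ge3$, our results on linear layers thus also hold with mean subtraction, with $n-1$ in place of $n$.

### 2.4 Gaussian weights restore the radius

Let $R$ have the law of $|x|/\sqrt n$ for $x\sim\gamma$.

**Definition 3 (Lift).** The lift $\hat\mu$ of $\mu$ is the law of $z=Ru$, where $u\sim\mu$ is independent of $R$.

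We have $\hat\sigma=\gamma$, so $\mathrm{Gap}(z)=D(\mu)$.

**Lemma 2.** *Let $t_1,\dots,t_k$ be independent copies of the first coordinate of a uniform point of $\mathbb S$. Let $z_1,\dots,z_k$ be i.i.d. with law $\hat\mu$, independent of the $t_j$. Then $Q_k\mu$ is the law of $N(\sum_jt_jz_j)$.*

*Proof.* The first coordinate of the identity $\hat\sigma=\gamma$ shows that $t_jR_j$ is standard Gaussian. Hence $g_ju_j$ has the law of $t_j(R_ju_j)$. ∎

## 3 Variational formulation

### 3.1 Entropy production with depth

**Theorem 3 (Restated Theorem 1).** *There is an absolute constant $c\in(0,1]$ with the following property. Let $n\ge2$ and $D(\mu)<\infty$. Let $Q=Q_k$ with $k\ge2$, or $Q=Q_F$ with $F$ admissible. Then*

$$D(Q\mu)\le D(\mu)-\frac cn\min\{D(\mu),1\}.\tag{5}$$

*Along any sequence of such layers, $D(\mu_\ell)\le\exp\big(D(\mu_0)-c\ell/n\big)$.*

A batch of linearly independent inputs with Gram matrix $C_0$, passed through one dense Gaussian layer and normalized, has $D(\mu_0)\le G(C_0)<\infty$ by (1). Depth $O\big(n(G(C_0)+\log(1/\delta))\big)$ then brings the gap below $\delta\le1/2$, whatever the fan-in.

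The dependence on $n$ in (5) cannot be improved.

**Proposition 4.** *For $n>k\ge2$ there are laws $\mu^{(\eta)}\ne\sigma$ with $D(\mu^{(\eta)})\to0$ as $\eta\to0$, and*

$$\lim_{\eta\to0}\frac{D(Q_k\mu^{(\eta)})}{D(\mu^{(\eta)})}\ge1-\frac{2(k-1)}{n-1}.$$

### 3.2 Residual networks

At infinite width, a row of the residual network $X\mapsto X+W_2F(W_1N(X))$ evolves by $x_{\ell+1}=x_\ell+\xi_\ell$. Here $\xi_\ell$ is independent of $x_\ell$, and is given by (4) with $\mu=\mathrm{law}\,N(x_\ell)$.

**Corollary 5.** *Suppose that $F$ is admissible and $\mathrm{Gap}(x_0)<\infty$. With $\tau_\ell=\mathbb E|\xi_\ell|^2/\mathbb E|x_{\ell+1}|^2$,*

$$\mathrm{Gap}(x_{\ell+1})\le\mathrm{Gap}(x_\ell)-\frac{c\,\tau_\ell}{n}\min\{\mathrm{Gap}(x_\ell),1\},$$

*and $\mathrm{Gap}(x_\ell)\to0$.*

### 3.3 A layer is a gradient step

Using the independent variables $t_j,R_j$ of Lemma 2, let two neurons $u,v$ collide by the rule

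$$u'=N(t_1R_1u+t_2R_2v),\qquad v'=N(-t_2R_1u+t_1R_2v).\tag{6}$$

Each output, taken alone, is a neuron with two independent standard Gaussian weights. Let $\pi$ be the law of $(u,v,u',v')$ when $u$ and $v$ are independent and uniform.

We use the geometry that Erbar [10] introduced for the Boltzmann equation. Put $\bar\nabla\psi=\psi(u')+\psi(v')-\psi(u)-\psi(v)$, and let $\Lambda(a,b)=(a-b)/(\log a-\log b)$, with $\Lambda(a,a)=a$. For a density $\rho=d\mu/d\sigma$, define

$$\langle\psi,\varphi\rangle_\rho=\frac14\int\bar\nabla\psi\,\bar\nabla\varphi\ \Lambda\big(\rho(u)\rho(v),\rho(u')\rho(v')\big)\,d\pi,$$

$$\|w\|_\rho^2=\sup_{\psi\text{ bounded}}\Big\{2\int\psi w\,d\sigma-\langle\psi,\psi\rangle_\rho\Big\}.$$

**Theorem 6.** *The law $\pi$ is invariant under the exchange of $(u,v)$ and $(u',v')$. If $\rho$ is bounded above and away from zero, the density of $Q_2\mu$ is the unique minimizer, among probability densities $\rho'$, of*

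$$\int(\rho'-\rho)\log\rho\,d\sigma+\frac12\|\rho'-\rho\|_\rho^2 .$$

The first term is the differential of $D$ at $\rho$. A layer of fan-in two is therefore a gradient step of size one. If the neurons are updated one at a time, at unit rate, the evolution is $\partial_t\mu=Q_2\mu-\mu$. At these densities its right-hand side is exactly $-\operatorname{grad}D$.

## 4 Entropy production in one collision

Theorem 3 reduces to the following inequality. A law is *even* if it is invariant under $u\mapsto-u$.

**Theorem 7.** *Let $\mu$ be even with $D(\mu)<\infty$. Let $z,z'\sim\hat\mu$ and a uniform angle $\theta$ be independent, and put $y=z\cos\theta+z'\sin\theta$. Then*

$$\Delta:=D(\mu)-\mathrm{Gap}(y)\ \gtrsim\ \frac1n\min\{D(\mu),1\}.$$

Two facts drive the proof. A law that produces little entropy is close to some Gaussian, and a Gaussian that is close to a lift is nearly isotropic.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^n\times\mathbb R^n)$ that averages over the rotations

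$$(x,x')\mapsto(x\cos\theta+x'\sin\theta,\ -x\sin\theta+x'\cos\theta).$$

For a real unit vector $f\in L^2(\mathbb R^n)$, let $\varepsilon(f)=\|(I-\Pi)(f\otimes f)\|^2$.

**Lemma 8 (Stable Maxwell theorem).** *Let $\nu$ be a law on $\mathbb R^n$ with density $f^2$, where $f\ge0$. If $\varepsilon(f)\le1/16$, then $d_H^2(\nu,\mathcal N(0,C))\le4\varepsilon(f)$ for some $C\succ0$.*

The proof uses the spectral gap of Kac's walk on three particles [5, 19]. Caputo [4] uses the three-particle gap to control larger systems. The rotation invariance of two copies is also used to test Gaussian quantum states [12].

**Lemma 9 (Gaussians close to a lift).** *For every law $\mu$ on $\mathbb S$ and every $C\succ0$,*

$$\min\{1,\|C-I\|_F^2\}\ \lesssim\ n\,d_H^2(\hat\mu,\mathcal N(0,C)).$$

## 5 Exact maximum entropy at finite width

In (6), two neurons are multiplied by random gains and then rotated. This suggests the linear network

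$$U_{\ell+1}=N(O_\ell\Gamma_\ell U_\ell),\tag{7}$$

where $d$ is even and the layers are independent. The diagonal matrix $\Gamma_\ell$ holds the gains of batch normalization, drawn as independent copies of $R$. They fluctuate around the usual value $1$ by $O(n^{-1/2})$. We allow two models for $O_\ell$:

- *Dense:* $O_\ell$ is Haar distributed on $SO(d)$.
- *Sparse:* $O_\ell$ rotates each pair of a uniformly random perfect matching by an independent uniform angle.

Let $\mathbf D_\ell=\mathrm{KL}(\mathrm{law}\,U_\ell\,\|\,\sigma^{\otimes d})$ be the gap of the entire representation. As in [15], this law includes the randomness of the parameters.

**Theorem 10.** *Consider either model of (7), and suppose that $\mathbf D_0<\infty$.*

*(a) The chain is reversible with respect to $\sigma^{\otimes d}$, and $\mathbf D_\ell$ is nonincreasing. If $d>n$, then $\mathbf D_\ell\to0$.*

*(b) Suppose that $8$ divides $d$, that the rows of $U_0$ are exchangeable, and that $\mathbf D_0\le dD_0$. Let $\mu_\ell^*$ be the conditional law of one row of $U_\ell$ given $d/4$ other rows. Then for every $L\ge1$,*

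$$\frac1L\sum_{\ell<L}\mathbb E\,d_H^2(\mu_\ell^*,\sigma)\ \lesssim\ nD_0\Big(\frac1L+\frac1d\Big).$$

The limit in (a) has no error term in the width. By (b), once depth and width are much larger than $nD_0$, a neuron at a typical layer is nearly uniform, even after a quarter of that layer has been revealed.

## 6 Proofs

### 6.1 Proof of Lemma 8

**Three particles.** The group $SO(3)$ acts on $L^2((\mathbb R^n)^3)$ by mixing the three vectors. Let $\Pi_{ij}$ denote $\Pi$ acting on the pair $(i,j)$, and let $B=\sum_{i<j}(I-\Pi_{ij})$.

Decompose the space into irreducible representations. On the trivial ones, $B=0$. In the representation on spherical harmonics of degree $l\ge1$, each $\Pi_{ij}$ projects onto one zonal harmonic. The three axes are orthogonal, so the three unit zonal harmonics have pairwise inner products $P_l(0)$, where $P_l$ is the Legendre polynomial. The nonzero eigenvalues of $\sum\Pi_{ij}$ are therefore among $1+2P_l(0)$ and $1-P_l(0)$. Since $-\frac12\le P_l(0)\le\frac38$ for $l\ge1$, they are at most $\frac74$. Hence

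$$B^2\succeq\tfrac54B.\tag{8}$$

**A gradient inequality.** Let $f$ be any real unit vector. Put $\varepsilon=\varepsilon(f)$, $\Phi=\Pi(f\otimes f)$, and

$$(Tf)(x)=\int\Phi(x,x')f(x')\,dx',\qquad V(f)=Tf-\langle Tf,f\rangle f .$$

Direct integration gives $\langle Tf,f\rangle=1-\varepsilon$ and $\langle\Pi_{12}f^{\otimes3},\Pi_{13}f^{\otimes3}\rangle=\|Tf\|^2$. Consequently

$$\big\langle(I-\Pi_{12})f^{\otimes3},(I-\Pi_{13})f^{\otimes3}\big\rangle=1-2(1-\varepsilon)+\|Tf\|^2=\varepsilon^2+\|V(f)\|^2 .$$

The projection $\Pi$ commutes with the exchange of its two arguments, so all six cross terms of $B^2$ have this value. Testing (8) on $f^{\otimes3}$ gives $3\varepsilon+6(\varepsilon^2+\|V(f)\|^2)\ge\frac{15}4\varepsilon$. Thus

$$\|V(f)\|^2\ge\frac\varepsilon8-\varepsilon^2\ge\frac{\varepsilon}{16}\qquad\text{when }\varepsilon\le\frac1{16}.\tag{9}$$

**Flow to a Gaussian.** We apply the Łojasiewicz argument. Solve $\dot f_t=V(f_t)$ with $f_0=f$. The field $V$ is bounded and Lipschitz on bounded sets and preserves the unit sphere, so the solution exists for all $t\ge0$. The gradient of $\|\Pi(f\otimes f)\|^2$ is $4Tf$, whence $\dot\varepsilon=-4\|V(f_t)\|^2$. By (9), as long as $\varepsilon>0$,

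$$\dot\varepsilon\le-\frac\varepsilon4,\qquad \frac{d}{dt}\sqrt\varepsilon\le-\frac12\|\dot f_t\| .$$

The path therefore has length at most $2\sqrt{\varepsilon(f)}$, and it converges to a unit vector $\psi$ with $\varepsilon(\psi)=0$.

Let $x,x'$ be independent with density $\psi^2$. For every $a\in\mathbb R^n$, the pair $(a\cdot x,a\cdot x')$ has independent components and a rotation-invariant law. By Maxwell's theorem, $a\cdot x$ is a centered Gaussian. So $\psi^2$ is the density of some $\mathcal N(0,C)$ with $C\succ0$. Since $f\ge0$, we have $\|f-|\psi|\|\le\|f-\psi\|\le2\sqrt{\varepsilon(f)}$. ∎

### 6.2 Proof of Lemma 9

Write $\gamma_C=\mathcal N(0,C)$ and $A=C-I$. Let $\alpha$ be the image of $\gamma_C$ under $N$. The Markov kernel $x\mapsto R\,N(x)$ fixes $\hat\mu$ and sends $\gamma_C$ to $\hat\alpha$. Therefore

$$d_H(\gamma_C,\hat\alpha)\le d_H(\gamma_C,\hat\mu)+d_H(\hat\mu,\hat\alpha)\le2\,d_H(\hat\mu,\gamma_C).$$

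It remains to bound the left side from below.

The laws $\gamma_C$ and $\hat\alpha$ have the same angular part, namely the direction of $C^{1/2}\omega$ for a uniform unit vector $\omega$. Given $\omega$, their radii have the laws of $s\chi_n$ and $\chi_n$, where $s^2=1+X$ and $X=\omega^\top A\omega$. The Hellinger affinity $\int\sqrt{pp'}$ of these radial laws is

$$\Big(\frac{2s}{1+s^2}\Big)^{n/2}=\Big(1-\frac{X^2}{(2+X)^2}\Big)^{n/4}\le\exp\Big(-\frac n{36}\min\{X^2,1\}\Big).$$

Hence $d_H^2(\gamma_C,\hat\alpha)\gtrsim\mathbb E\min\{1,nX^2\}$. Moreover,

$$\mathbb EX^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{n(n+2)}\ge\frac{\|A\|_F^2}{n^2}.$$

For $x=|x|\omega\sim\gamma$, Gaussian hypercontractivity gives $\mathbb E(x^\top Ax)^4\le81(\mathbb E(x^\top Ax)^2)^2$. Since $|x|$ and $\omega$ are independent and $\mathbb E|x|^8\ge(\mathbb E|x|^4)^2$, it follows that $\mathbb EX^4\le81(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\frac12\mathbb EX^2$ with probability at least $1/324$. Therefore

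$$d_H^2(\gamma_C,\hat\alpha)\gtrsim\min\{1,\|A\|_F^2/n\}\ge\tfrac1n\min\{1,\|A\|_F^2\}.\qquad∎$$

We will also use the following computation. If $\|A\|_F\le\frac12$, then

$$\mathrm{KL}(\gamma_C\|\gamma)\le\log\int\Big(\frac{d\gamma_C}{d\gamma}\Big)^2d\gamma=-\frac12\log\det(I-A^2)\le\|A\|_F^2 .\tag{10}$$

### 6.3 Proof of Theorem 7

Write $D=D(\mu)$, and let $f$ be the square root of the density of $\hat\mu$.

**Step 1: a nearby Gaussian.** Let $P=\hat\mu\otimes\hat\mu$, and let $\bar P$ be its average over rotations. Both marginals of $\bar P$ are the law of $y$, and $\mathbb E|y|^2=n$. Superadditivity and (3) give

$$2\,\mathrm{Gap}(y)\le\mathrm{KL}(\bar P\|\gamma\otimes\gamma)=2D-\mathrm{KL}(P\|\bar P).$$

The square root of the density of $\bar P$ lies in the range of $\Pi$. Thus $2\Delta\ge d_H^2(P,\bar P)\ge\varepsilon(f)$.

Fix a small absolute constant $c_1>0$. If $\Delta>c_1/n$, there is nothing to prove. Otherwise we may assume $32\Delta\le\frac12$, and Lemmas 8 and 9 provide $C\succ0$ with

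$$d_H^2(\hat\mu,\gamma_C)\le8\Delta,\qquad\|C-I\|_F^2\lesssim n\Delta,\qquad\|C-I\|_F\le\tfrac12 .\tag{11}$$

We will show that $D\lesssim n\Delta$.

**Step 2: splitting off the peaks.** Let $\alpha$ be the image of $\gamma_C$ under $N$, and let $r=d\mu/d\alpha$. Then $\int(\sqrt r-1)^2d\alpha\le8\Delta$. Write

$$\mu=(1-\eta)\beta+\eta\zeta,\qquad(1-\eta)\beta=\min\{r,4\}\,\alpha,$$

where $\beta$ and $\zeta$ are even probability laws. If $\eta=0$, omit all terms involving $\zeta$. Since $r\le4(\sqrt r-1)^2$ for $r\ge4$, we have $\eta\le32\Delta\le\frac12$. Since $(\min\{r,4\}-1)^2\le9(\sqrt r-1)^2$,

$$\mathrm{KL}(\beta\|\alpha)\le\chi^2(\beta\|\alpha)=\frac{\operatorname{Var}_\alpha\min\{r,4\}}{(1-\eta)^2}\le288\,\Delta .$$

The variational formula for relative entropy bounds $\int\log\frac{d\alpha}{d\sigma}\,d\beta$ by $\mathrm{KL}(\beta\|\alpha)+\log\int\frac{d\alpha}{d\sigma}\,d\alpha$. Together with data processing, (10) and (11), this gives

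$$D(\beta)\le2\,\mathrm{KL}(\beta\|\alpha)+\log\int\Big(\frac{d\alpha}{d\sigma}\Big)^2d\sigma\ \lesssim\ n\Delta .\tag{12}$$

The density of $\eta\zeta$ is at most $\rho=d\mu/d\sigma$. Therefore

$$\eta D(\zeta)\le\int\rho\log_+\rho\,d\sigma+\eta\log\frac1\eta\le D+1.\tag{13}$$

**Step 3: a collision flattens the peaks.** The law of $y$ is a mixture of four laws, according to whether each of $z,z'$ comes from $\hat\beta$ or from $\hat\zeta$. In each case $\mathbb E|y|^2=n$ for every fixed $\theta$, so the gap is the relative entropy to $\gamma$.

If both come from $\hat\beta$, the gap is at most $D(\beta)$ by (2). If both come from $\hat\zeta$, it is at most $D(\zeta)$. If $z\sim\hat\beta$ and $z'\sim\hat\zeta$, we use that adding an independent vector cannot lower entropy. For fixed $\theta$ this gives $\mathcal H(y)\ge\mathcal H(z)+n\log|\cos\theta|$. As $\mathbb E\log|\cos\theta|=-\log2$, the gap is then at most $D(\beta)+n\log2$. The fourth case is symmetric.

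By convexity and (13),

$$D-\Delta=\mathrm{Gap}(y)\le D(\beta)+2\eta n\log2+\eta(D+1).$$

Since $\eta\le\frac12$, the term $\eta D$ can be absorbed on the left. Now (12) and $\eta\le32\Delta$ give $D\lesssim n\Delta$. ∎

### 6.4 Proofs of Theorem 3 and Corollary 5

Replacing $\mu$ by its even part leaves $Q\mu$ unchanged and does not increase $D(\mu)$. The right side of (5) is nondecreasing in $D(\mu)$. We may thus assume that $\mu$ is even. Let $y$ and $\Delta$ be as in Theorem 7.

**Gaussian layers.** The variables $t_j$ of Lemma 2 have variance one and density proportional to $(1-t^2/n)^{(n-3)/2}$. On $[-1,1]$ these densities are positive and continuous, and they converge uniformly to the Gaussian density as $n\to\infty$. They are therefore bounded below there by an absolute constant. Hence, for an absolute $q>0$, each pair $(t_{2i-1},t_{2i})$ can be sampled as follows. With probability $q$ it is *marked* and uniform on the unit disc. Otherwise it is drawn from a residual law.

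Condition on the marks, on the radii $r_i$ of the marked pairs, and on all remaining $t_j$. This fixes $S=\sum_jt_j^2$. The angles of the marked pairs remain independent and uniform, so each marked pair contributes $r_i$ times an independent copy of $y$. By (2), conditionally,

$$\mathrm{Gap}\Big(\sum_jt_jz_j\Big)\le D(\mu)-\Delta\sum_{i\text{ marked}}\frac{r_i^2}{S}.$$

On a marked pair, $r_i\le1$ and $\mathbb Er_i^2=\frac12$. The other $k-2$ squares are independent of this pair and have total mean $k-2$. By Jensen's inequality,

$$\mathbb E\sum_{i\text{ marked}}\frac{r_i^2}{S}\ge\Big\lfloor\frac k2\Big\rfloor\frac{q}{2(k-1)}\ge\frac q4 .$$

Lemma 2, (1) and convexity give $D(Q_k\mu)\le D(\mu)-q\Delta/4$. Theorem 7 now gives (5).

**Perceptron blocks.** The next lemma is a version, for unequal variances, of the isometry bias of activations studied in [17].

**Lemma 11.** *Let $F$ be admissible, let $M\succ0$, and let $K=\mathbb E\,F(x)F(x)^\top$ for $x\sim\mathcal N(0,M)$. Then $G(K)\le G(M)$.*

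*Proof.* Let $b_i$ be the multiple correlation of $x_i$ with $x_1,\dots,x_{i-1}$, so that $\det M=\prod_iM_{ii}(1-b_i^2)$. The variable $F(x_i)$ is centered. Its Hermite expansion gives Gebelein's inequality [11],

$$\mathbb E\big(\mathbb E[F(x_i)\mid x_1,\dots,x_{i-1}]\big)^2\le b_i^2K_{ii}.$$

The squared $L^2$ distance from $F(x_i)$ to the span of $F(x_1),\dots,F(x_{i-1})$ is thus at least $(1-b_i^2)K_{ii}$. With $s_i=M_{ii}/K_{ii}$, Gram–Schmidt gives $\det K\ge\det M/\prod_is_i$.

By admissibility, both $K_{ii}$ and $s_i$ are nondecreasing functions of $M_{ii}$. Chebyshev's sum inequality and the AM–GM inequality give

$$\operatorname{tr}M=\sum_iK_{ii}s_i\ge\operatorname{tr}K\cdot\frac1n\sum_is_i\ge\operatorname{tr}K\,\Big(\prod_is_i\Big)^{1/n}.$$

Hence $\det K/(\operatorname{tr}K)^n\ge\det M/(\operatorname{tr}M)^n$. ∎

The vector $y$ of Theorem 7 has second moment matrix $M=\int uu^\top d\mu$ and a finite gap, so $M\succ0$. By (1) and Lemma 11,

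$$D(Q_F\mu)\le G(K)\le G(M)\le\mathrm{Gap}(y)\le D(\mu)-\frac cn\min\{D(\mu),1\}.\tag{14}$$

**Iteration.** Let $\phi(s)=\log s$ for $s\le1$, and $\phi(s)=s-1$ for $s\ge1$. This function is concave, with $\phi'(s)=1/\min\{s,1\}$. By (5), each layer lowers $\phi(D(\mu_\ell))$ by at least $c/n$ while the gap is positive. Since $\log s\le\phi(s)\le s$, Theorem 3 follows. ∎

**Residual networks.** By (2),

$$\mathrm{Gap}(x_{\ell+1})\le(1-\tau_\ell)\,\mathrm{Gap}(x_\ell)+\tau_\ell\,G(K).$$

Bounding $G(K)$ by (14) and then using (1) gives the inequality of Corollary 5. The largest diagonal entry of $M$ lies in $[1,n]$, so $\operatorname{tr}K$ lies between positive constants that depend only on $F$ and $n$. Hence $\sum_\ell\tau_\ell=\infty$, and the iteration above gives $\mathrm{Gap}(x_\ell)\to0$. ∎

### 6.5 Proof of Proposition 4

Let $Y(u)$ be the product of the first two coordinates of $u$, a spherical harmonic of degree two. Take $\mu^{(\eta)}=(1+\eta Y)\sigma$. Let $u_1,\dots,u_k$ be independent and uniform, and let $u'=N(\sum_jg_ju_j)$. By the Funk–Hecke formula, the density of $Q_k\mu^{(\eta)}$ is

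$$\mathbb E\Big[\prod_j(1+\eta Y(u_j))\ \Big|\ u'\Big]=1+\eta\lambda Y(u')+O_{n,k}(\eta^2),\qquad\lambda=\frac{n\,\mathbb E\sum_j\cos^2\angle(u_j,u')-k}{n-1},$$

with a uniform remainder. The ratio of the gaps therefore tends to $\lambda^2$.

Let $J_{ij}=u_i\cdot u_j/n$. By the Cauchy–Schwarz inequality,

$$\sum_j\cos^2\angle(u_j,u')=\frac{g^\top J^2g}{g^\top Jg}\ge\frac{g^\top Jg}{|g|^2}.$$

The last expression has mean $\operatorname{tr}J/k=1$. So $\lambda\ge1-\frac{k-1}{n-1}>0$, and the claim follows. ∎

### 6.6 Proof of Theorem 6

Under $\pi$, the pair $(R_1u,R_2v)$ has law $\gamma\otimes\gamma$. The outputs in (6) are the directions of this pair after a rotation by $\theta=\arg(t_1+it_2)$. The rotated pair again has law $\gamma\otimes\gamma$ and is independent of $\theta$. Since $\theta$ and $-\theta$ have the same law, $\pi$ is symmetric.

Let $\rho^+$ be the density of $Q_2\mu$. When $u,v$ are i.i.d. with law $\mu$, both outputs have law $Q_2\mu$. By the symmetry of $\pi$, for bounded $\psi$,

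$$\begin{aligned}\int\psi\,(\rho^+-\rho)\,d\sigma&=\frac12\int\bar\nabla\psi\ \rho(u)\rho(v)\,d\pi\\&=-\frac14\int\bar\nabla\psi\,\big[\rho(u')\rho(v')-\rho(u)\rho(v)\big]\,d\pi=-\langle\psi,\log\rho\rangle_\rho .\end{aligned}$$

Insert this in the definition of $\|\rho'-\rho^+\|_\rho^2$, and substitute $\psi=\varphi+\log\rho$. The result is

$$\|\rho'-\rho^+\|_\rho^2=\|\rho'-\rho\|_\rho^2+2\int(\rho'-\rho)\log\rho\,d\sigma+\langle\log\rho,\log\rho\rangle_\rho .$$

The objective thus equals $\frac12\|\rho'-\rho^+\|_\rho^2$ up to a constant. If $w\ne0$, testing with a small multiple of $\operatorname{sign}w$ shows that $\|w\|_\rho>0$. Hence $\rho^+$ is the unique minimizer. ∎

### 6.7 Proof of Theorem 10

**(a)** On $L^2(\gamma^{\otimes d})$, let $E$ be the conditional expectation given the directions of the rows. Let $\mathcal R$ be the average over $Z\mapsto O_\ell Z$. The range of $E$ is identified with $L^2(\sigma^{\otimes d})$, and the transition operator of (7) is $E\mathcal RE$.

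The operator $\mathcal R$ is an orthogonal projection in the dense model, and an average of orthogonal projections in the sparse model. So $E\mathcal RE$ is self-adjoint with spectrum in $[0,1]$. This gives reversibility, and data processing gives monotonicity.

The powers of $E\mathcal RE$ converge strongly to the projection onto its fixed functions. A fixed function is fixed by $E$ and by every projection that makes up $\mathcal R$. It is therefore invariant under positive diagonal matrices and under all rotations of coordinate planes. These generate the group of matrices with positive determinant. For $d>n$ this group acts transitively on the $d\times n$ matrices of rank $n$, so the function is almost everywhere constant. A bounded initial density thus converges to $1$ in $L^2$, and its gap tends to zero.

For a general initial density $\rho$, split the law according to whether $\rho\le b$, and let $\eta$ be the mass of $\{\rho>b\}$. Convexity and monotonicity give

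$$\limsup_{\ell\to\infty}\mathbf D_\ell\le\int_{\rho>b}\rho\log\rho\,d\sigma^{\otimes d}+\eta\log\frac1\eta .$$

The right side tends to zero as $b\to\infty$.

**(b)** We first note that, if $\hat\mu$ has density $f^2$ with $f\ge0$, then

$$d_H^2(\mu,\sigma)\lesssim n\,\varepsilon(f).\tag{15}$$

This is trivial when $\varepsilon(f)>1/16$. Otherwise take $C$ from Lemma 8, and use $d_H(\mu,\sigma)\le d_H(\hat\mu,\gamma_C)+d_H(\gamma_C,\gamma)$. By (10), $d_H^2(\gamma_C,\gamma)\le8\min\{1,\|C-I\|_F^2\}$, and Lemma 9 gives (15).

Fix $\ell$. Let $P$ be the law of $\Gamma_\ell U_\ell$, with rows $z_1,\dots,z_d$. It is exchangeable, and $\mathrm{KL}(P\|\gamma^{\otimes d})=\mathbf D_\ell$. Let $\bar P$ be its average over independent rotations of the pairs $(1,2),(3,4),\dots$.

In both models, $\mathbf D_{\ell+1}\le\mathrm{KL}(\bar P\|\gamma^{\otimes d})$. In the sparse model this follows from convexity and exchangeability. In the dense model it follows from data processing, because a Haar matrix absorbs the rotations of the pairs. By (3) and the chain rule,

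$$\mathbf D_\ell-\mathbf D_{\ell+1}\ge\mathrm{KL}(P\|\bar P)=\sum_{m\text{ even}}\kappa_m,\qquad\kappa_m=\mathbb E\,\mathrm{KL}(P_m\|\bar P_m).$$

Here $P_m$ and $\bar P_m$ are the conditional laws of $(z_{m+1},z_{m+2})$ given $z_1,\dots,z_m$, under $P$ and $\bar P$ respectively. Each $\bar P_m$ is rotation invariant.

The gains are independent, so the conditional law of $z_{m+1}$ given $z_1,\dots,z_m$ is a lift $\hat\mu_{(m)}$. Let $f_m$ be the square root of its density, and let $\delta_m=\mathbb E\,D(\mu_{(m)})$. By exchangeability, both marginals of $P_m$ equal $\hat\mu_{(m)}$, and

$$\mathbb E\,\mathrm{KL}\big(P_m\,\|\,\hat\mu_{(m)}\otimes\hat\mu_{(m)}\big)=\delta_{m+1}-\delta_m .$$

In particular, $\delta_m$ is nondecreasing. Since $\sum_{m<d}\delta_m=\mathbf D_\ell\le dD_0$, we get $\delta_{d/2}\le2D_0$. The triangle inequality gives, for even $m$,

$$\mathbb E\,\varepsilon(f_m)\le\mathbb E\,d_H^2\big(\hat\mu_{(m)}\otimes\hat\mu_{(m)},\bar P_m\big)\le2(\delta_{m+1}-\delta_m)+2\kappa_m .$$

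For $m\ge d/4$, convexity of $d_H^2$ gives $\mathbb E\,d_H^2(\mu_\ell^*,\sigma)\le\mathbb E\,d_H^2(\mu_{(m)},\sigma)$. Apply (15) and sum over the $d/8$ even values of $m$ in $[d/4,d/2)$:

$$\frac d8\,\mathbb E\,d_H^2(\mu_\ell^*,\sigma)\lesssim n\,\big(D_0+\mathbf D_\ell-\mathbf D_{\ell+1}\big).$$

Averaging over $\ell<L$ completes the proof. ∎

## 7 Discussion

For the layers studied here, the maximum entropy principle of [15] holds one layer at a time. The proof also separates the roles of the components. Mixing neurons moves their law towards the family of Gaussians, and two parents per neuron suffice for this. Normalization selects the isotropic member of the family, at the cost of the factor $n$ in Lemma 9. An admissible activation applied to a Gaussian pre-activation cannot undo the gain.

The position of the activation matters. Suppose that it follows the normalization directly, as in [15], so that the next dense layer has covariance $\int F(u)F(u)^\top d\mu$. Let $\mu$ be $\sigma$ conditioned on its first two coordinates having the same sign, so that $D(\mu)=\log2$. For $F=\operatorname{sign}$ this covariance is singular, and the next gap is infinite. By lower semicontinuity, the next gap is arbitrarily large for $F(x)=\tanh(bx)/b$ with $b$ large. No H-theorem for all input laws and all admissible activations can therefore hold in that order. We do not know whether monotonicity holds there for the particular laws that a dense network generates.

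Our other two results are narrower than Theorem 3. The gradient structure is proved for linear layers of fan-in two. The finite-width theorem concerns linear layers with the initialization (7), so it does not establish the contraction assumption of [15] for independent Gaussian weights. It would be useful to know whether the chain (7) has a spectral gap of order $1/n$ at all large widths.

## References

[1] S. Artstein, K. Ball, F. Barthe and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society*, 17, 2004. (Background on entropy growth under convolution.)

[2] K. Ball, F. Barthe and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119, 2003.

[3] A. V. Bobylev and C. Cercignani. On the rate of entropy production for the Boltzmann equation. *Journal of Statistical Physics*, 94, 1999.

[4] P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA*, 4, 2008.

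[5] E. Carlen, M. C. Carvalho and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica*, 191, 2003.

[6] T. Courtade, M. Fathi and A. Pananjady. Quantitative stability of the entropy power inequality. *IEEE Transactions on Information Theory*, 64, 2018.

[7] H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.

[8] A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Transactions on Information Theory*, 37, 1991.

[9] R. Eldan and D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probability Theory and Related Fields*, 177, 2020.

[10] M. Erbar. A gradient flow approach to the Boltzmann equation. arXiv:1603.00540.

[11] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21, 1941.

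[12] F. Girardi et al. Is it Gaussian? Testing bosonic quantum states. Preprint, 2025.

[13] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

[14] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

[15] A. Joudaki, H. Daneshmand and F. Bach. Entropy maximization with depth: A variational principle for random neural networks. Preprint, 2022.

[16] A. Joudaki, H. Daneshmand and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

[17] A. Joudaki, H. Daneshmand and F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. *NeurIPS*, 2023.

[18] M. Kac. Foundations of kinetic theory. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

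[19] D. Maslen. The eigenvalues of Kac's master equation. *Mathematische Zeitschrift*, 243, 2003.

[20] A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024.

[21] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
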